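\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\title{Shortest Rank-One Decompositions under Non-Intersecting Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The length of a matrix in a convex relaxation of a quadratically constrained quadratic program (QCQP) is the least number of feasible rank-$1$ matrices that sum to it. We determine how much the length can grow when non-intersecting quadratic constraints are added. It grows by at most one, regardless of the number of constraints. If the original region is convex, it does not grow at all unless it equals two. Both exceptions occur. As a result, the decomposition theorems of Sturm and Zhang and of Huang and Zhang extend to arbitrary non-intersecting families in every rank except two, and hollows preserve every cp-rank except two. We also obtain exact semidefinite programming relaxations of QCQPs in several coupled vectors.
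\end{abstract}

\section{Introduction}

A convex relaxation of a quadratically constrained quadratic program (QCQP) in $x\in\R^n$ replaces $xx^T$ by a matrix $X$ in a closed convex cone $\G$. The semidefinite programming (SDP), doubly nonnegative (DNN) and completely positive programming (CPP) relaxations all have this form. The usual way back from $X$ to the QCQP is a decomposition
\[
X=x_1x_1^T+\cdots+x_Nx_N^T,\qquad x_jx_j^T\in\G\quad(1\le j\le N).
\]
We call the least possible $N$ the \emph{length} of $X$ in $\G$. For the CPP cone it is the cp-rank. Sturm and Zhang \cite{SZ} proved that it equals $\rank X$ when $\G$ is cut from the positive semidefinite cone by one linear inequality.

Kojima, Kim and Arima \cite{KKA} showed that an exact relaxation stays exact when one adds inequalities satisfying a non-intersecting quadratic constraint (NIQC) condition. Typical added constraints remove disjoint ellipsoidal hollows from the feasible region. Their proof applies the Sturm--Zhang theorem to one active constraint and keeps one of the resulting vectors. This leaves open what happens to the decomposition as a whole:
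\begin{quote}
\emph{Do non-intersecting constraints make rank-$1$ decompositions longer?}
\end{quote}

Theorem~\ref{main} answers this question under the NIQC conditions of \cite{KKA}. In any cone $\G$, the length increases by at most one. Under a convexity condition on $\G$, every length other than two is preserved. The convexity condition covers the following relaxations considered in \cite{KKA}.
\begin{description}
\item{(a)} The SDP relaxation of a QCQP whose only inequalities are the added ones.
\item{(b)} The SDP relaxations of convex QCQPs with at least one ellipsoidal constraint, and of QCQPs over the unit box.
\item{(c)} The CPP and DNN relaxations of combinatorial QCQPs and of QCQPs over the simplex.
\end{description}
The exception at length two is real (Example~\ref{ex:two}). Without convexity, every length $N\ge2$ can increase (Example~\ref{ex:star}).

Earlier work on NIQC conditions \cite{AKW,AKK,JY,KKA,YAB} proves exactness, or the existence of some decomposition. Earlier decomposition theorems with the minimum number of terms \cite{HZ,SZ,YZ} treat one real or two Hermitian forms. To our knowledge, no such theorem was known for general NIQC families. The difficulty is that a rotation of two terms which moves one vector out of a hollow can move the other into a different hollow. We reduce the problem to three terms and solve that case by a Borsuk--Ulam argument.

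The paper makes three contributions.
\begin{itemize}
\item It gives the sharp bounds on the length stated above, for finite and infinite families of constraints. They apply to the rank, the cp-rank and the number of atoms in quadratic moment problems.
\item It gives exact SDP relaxations of QCQPs in $N\ne2$ coupled vectors, each subject to the same NIQC family. For example, the vectors may be required to be orthonormal, a case in which even one extra term cannot be allowed.
\item It replaces one of the two forms in the Hermitian decomposition theorem of Huang and Zhang \cite{HZ} by an arbitrary NIQC family.
\end{itemize}

\subsection*{Outline of the paper}
Section~2 defines the length and recalls the NIQC conditions. Section~3 states the main theorem, compares it with earlier results and proves it. Section~4 treats SDP relaxations and contains the examples showing sharpness. Section~5 treats CPP and DNN relaxations and the related moment problem. Section~6 concludes.

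\section{Preliminaries}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices with $\ip{A}{X}=\tr(AX)$, and let $\Sym^n_+$ be its positive semidefinite cone. For $B\in\Sym^n$ and $\BC\subseteq\Sym^n$, we write
\begin{align*}
B[x]&=x^TBx, & \Gamma^n&=\{xx^T:x\in\R^n\},\\
\J_0(B)&=\{X\in\Sym^n_+:\ip{B}{X}=0\}, & \J_+(B)&=\{X\in\Sym^n_+:\ip{B}{X}\ge0\},
\end{align*}
and $\J_+(\BC)=\{X\in\Sym^n_+:\ip{B}{X}\ge0\ (B\in\BC)\}$. For a cone $C\subseteq\R^n$, we write $\pm C=C\cup(-C)$.

\subsection{The length of a matrix in a cone}

For a closed convex cone $\G\subseteq\Sym^n_+$ and $X\in\G$, define
\[
\ell(X,\G)=\min\Big\{N: X=\sum_{j=1}^Nx_jx_j^T,\ x_jx_j^T\in\G\ (1\le j\le N)\Big\},
\]
with $\min\emptyset=\infty$. All vectors in such a decomposition lie in the range of $X$. The cone $\G$ is \emph{rank-one generated} (ROG) if all lengths are finite. By Carath\'eodory's theorem, a finite length lies between $\rank X$ and $n(n+1)/2$.

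\begin{lemma}[{\cite[Proposition 3]{SZ}, \cite[Lemma 2.2]{YZ}}]\label{lem:SZ}
Every $X\in\J_+(B)$ of rank $r$ can be written as $\sum_{j=1}^rx_jx_j^T$ with all $B[x_j]\ge0$. If $X\in\J_0(B)$, then all $B[x_j]=0$.
\end{lemma}

\subsection{NIQC conditions}

Let $\G\subseteq\K\subseteq\Sym^n_+$ be closed convex cones, and let $\F$ be a face of $\K$ containing $\G$. We use two conditions of \cite[Theorem 3.1]{KKA} and keep their labels.
\begin{description}
\item[(C2)] $\J_0(B)\subseteq\K$ and $\F\cap\J_0(B)\subseteq\G$ for all $B\in\BC$.
\item[(C3)] $\F\cap\J_0(B)\subseteq\J_+(B')$ for all $B,B'\in\BC$.
\end{description}
When $\G=\F=\K=\Sym^n_+$, they reduce to
\begin{equation}\label{eq:NIQC}
\J_0(B)\subseteq\J_+(\BC)\quad\text{for all }B\in\BC.
\end{equation}
By Lemma~\ref{lem:SZ}, condition \eqref{eq:NIQC} says that $B[x]=0$ implies $B'[x]\ge0$ for all $B,B'\in\BC$. We will combine these conditions with an elementary connectedness property.

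\begin{lemma}\label{lem:conn}
Let $L$ be a subspace of $\R^n$. Let $U$ be either $\{x\in L:B[x]<0\}$ with $B\in\Sym^n$, or $L\setminus\pm C$ with $C$ a closed convex cone. Then the image of $U$ in the projective space of $L$ is connected. In particular, a quadratic form with no zero on $U$ has constant sign on $U$.
\end{lemma}
\begin{proof}
It suffices to show that each projective line meets the image in a connected set. A projective line is a circle. The negative set of a binary quadratic form is connected in this circle. So is the image of a planar convex cone, and hence so is its complement.
\end{proof}

\section{Main Theorem}

\begin{theorem}\label{main}
Let $\G\subseteq\K\subseteq\Sym^n_+$ be closed convex cones and $\F$ a face of $\K$ containing $\G$. Let $\BC\subseteq\Sym^n$ be a finite or infinite set satisfying (C2) and (C3). Let $X\in\G\cap\J_+(\BC)$ have finite length $N=\ell(X,\G)$.
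\begin{description}
\item{(i)} $N\le\ell(X,\G\cap\J_+(\BC))\le N+1$.
\item{(ii)} If $N\ne2$ and condition (CV) below holds, then $\ell(X,\G\cap\J_+(\BC))=N$.
\end{description}
\end{theorem}
\begin{description}
\item[(CV)] $\G$ is a face of a closed convex cone $\G'\subseteq\Sym^n_+$ such that $\Gamma^n\cap\G'=\{xx^T:x\in C\}$ for some closed convex cone $C\subseteq\R^n$. The case $\G=\G'$ is allowed.
\end{description}

Condition (CV) does not require $\G$ to be ROG. For class (a) of Section~1, take $C=\R^n$. For class (b), take the cone generated by the vectors $(u,1)$ with $u$ feasible. For class (c), $\G$ is a face of the CPP or DNN cone \cite[Section 5]{KKA}, and we take $C=\R^n_+$.

\subsection{Earlier results related to Theorem~\ref{main}}

Lemma~\ref{lem:SZ} is the case $\G=\Sym^n_+$, $|\BC|=1$, where rank two is not exceptional. Huang and Zhang \cite{HZ} proved its analogue for two Hermitian forms. With one more arbitrary form, real or Hermitian, only partial decompositions are available. See \cite{AHZ} and the review in \cite[Section 2]{ALY}. Hildebrand \cite{Hil} showed that length equals rank in every ROG cone that is a linear section of $\Sym^n_+$. The examples in Section~4.1 show that this fails for cones defined by inequalities.

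Under \eqref{eq:NIQC}, the cone $\J_+(\BC)$ is known to be ROG \cite{AKK}; see also \cite[Proposition 1]{AKW}. The corresponding convex hull theorems for a general initial region are in \cite{JY,YAB}. These results say that the length stays finite. Part (i) is an elementary quantitative version of them. The main work is in part (ii).

The topological step, Lemma~\ref{lem:top}, is a standard use of the deleted join method \cite[Chapter 6]{Mat}. It is a relative of Kakutani's theorem \cite{Kak} that a continuous real function on the $2$-sphere is constant on some orthonormal basis.

\subsection{Proof of Theorem~\ref{main}}

We need two lemmas on orthonormal bases in dimension three. The first uses Dold's theorem \cite{Dold}, \cite[Section 6.2]{Mat}: \emph{for a nontrivial finite group, there is no continuous equivariant map from a $k$-connected space to a finite simplicial complex of dimension at most $k$ on which the group acts freely.} Let $S^3$ be the $3$-sphere, and let $P$ be the permutation matrix with $Pe_1=e_2$, $Pe_2=e_3$, $Pe_3=e_1$.

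\begin{lemma}\label{lem:top}
Let $W_1,\ldots,W_m$ be pairwise disjoint open subsets of $\R^3$ (or $\mathbb{C}^3$), none of which contains an orthonormal basis.
\begin{description}
\item{(i)} Let $\sigma$ be a homeomorphism of $S^3$ with $\sigma^3=\mathrm{id}$. Let $\rho$ be a continuous map from $S^3$ to the $3\times3$ orthogonal (or unitary) matrices with $\rho(\sigma s)=\rho(s)P$. Then, for some $s$, no column of $\rho(s)$ lies in $\bigcup_kW_k$.
\item{(ii)} In the real case, some orthonormal basis is disjoint from $\bigcup_kW_k$.
\end{description}
\end{lemma}
\begin{proof}
(i) Suppose not. Form the $3\times m$ matrix whose $(j,k)$ entry is the distance from $\rho(s)e_j$ to the complement of $W_k$. It is nonzero for every $s$. Dividing it by the sum of its entries gives a continuous map $\Phi$ on $S^3$.

Each row of $\Phi(s)$ has at most one positive entry, because the $W_k$ are disjoint. Each column has a zero entry, because no $W_k$ contains an orthonormal basis. The nonnegative matrices with these two properties and entry sum $1$ form a simplicial complex of dimension at most $2$. The group $\mathbb{Z}_3$ acts on it by shifting the rows cyclically. The action is free, since a fixed matrix would have equal rows and hence only zero columns. The map $\Phi$ is equivariant and $S^3$ is $2$-connected. This contradicts Dold's theorem.

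(ii) Let $\rho:S^3\to SO(3)$ be the covering homomorphism from the unit quaternions. One of the two preimages of $P$, say $\omega$, satisfies $\omega^3=1$. Apply (i) with $\sigma s=s\omega$.
\end{proof}

The second lemma deals with the exterior of a convex region, which need not be described by a quadratic inequality.

\begin{lemma}\label{lem:cone}
Let $C\subseteq\R^3$ be a closed convex cone containing an orthonormal basis. Then $\partial C$ contains an orthonormal basis, or every orthonormal basis has a member in $\pm C$.
\end{lemma}
\begin{proof}
For $\alpha,\beta\in\R^3$, the values of the form $g(x)=(\alpha^Tx)(\beta^Tx)$ on any orthonormal basis sum to $\alpha^T\beta$.

If $C$ contains a line, then $C=\{x:\alpha^Tx\ge0,\ \beta^Tx\ge0\}$ for some $\alpha,\beta$, possibly zero, and $\pm C=\{x:g(x)\ge0\}$. The basis in $C$ shows that $\alpha^T\beta\ge0$, so the second alternative holds.

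Now assume that $C$ is pointed and that $\partial C$ contains no orthonormal basis. If a plane through $0$ meets $\inte C$, it cuts $C$ in a sector of angle less than $\pi$. The two boundary rays of this sector lie in $\partial C$, and its other points lie in $\inte C$. The unit vectors in $\partial C$ form a topological circle $T$. We claim that
\begin{equation}\label{eq:extend}
\text{every $a\in T$ extends to an orthonormal basis $(a,b,c)$ with $b,c\in\inte C$.}
\end{equation}

Let $T_0$ be the set of $a\in T$ that extend in this way. Small rotations show that $T_0$ is open in $T$. For $a\in T$ to belong to $T_0$, an extension with $b\in C$ and $c\in\inte C$ is enough, because the sector $C\cap a^\perp$ then has angle greater than $\pi/2$.

The set $T_0$ is nonempty. Indeed, the given basis has a member $c\in\inte C$. The section $C\cap c^\perp$ is a sector with angle in $[\pi/2,\pi)$. Choose orthonormal $a,b$ in it with $a$ on a boundary ray. Then $a\in T_0$.

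The set $T_0$ is closed. Let $a_i\in T_0$ converge to $a$, and choose orthonormal $b_i\in\partial C$ and $c_i\in C$ in $a_i^\perp$. A subsequence converges to an orthonormal basis $(a,b,c)$ in $C$ with $a,b\in\partial C$. By our assumption $c\in\inte C$, so $a\in T_0$. Since $T$ is connected, \eqref{eq:extend} follows.

Next consider the dual cone $C^*$. A nonzero $w\in C^*$ has positive inner product with every point of $\inte C$, so $w\notin\partial C$ by \eqref{eq:extend}. The set $C^*\setminus\{0\}$ is convex. It meets $C$, since it contains the point of least norm in the convex hull of the unit vectors of $C$. Therefore
\begin{equation}\label{eq:dual}
C^*\setminus\{0\}\subseteq\inte C.
\end{equation}

Suppose that an orthonormal basis $(f_1,f_2,f_3)$ is disjoint from $\pm C$. As $f_1\notin\pm C$, the function $w\mapsto w^Tf_1$ takes both signs on $C^*\setminus\{0\}$, and so it vanishes somewhere on this set. By \eqref{eq:dual}, the plane $f_1^\perp$ meets $\inte C$. Let $\alpha,\beta\in C^*$ be unit normals of planes supporting $C$ along the two boundary rays of $C\cap f_1^\perp$. Then
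\[
C\cap f_1^\perp=\{x\in f_1^\perp:\alpha^Tx\ge0,\ \beta^Tx\ge0\},
\]
so $g(f_2)<0$ and $g(f_3)<0$. In particular $\alpha\ne\beta$. Also $\alpha\neq-\beta$, as $C^*$ is pointed. Put $\tau=\alpha^T\beta\in(-1,1)$ and $h(x)=\tau\|x\|^2-g(x)$. Then
\[
h(f_1)=g(f_2)+g(f_3)<0,\qquad h(\alpha+\beta)=\tau^2-1<0,
\]
whereas $h(a)=g(b)+g(c)>0$ for every $a\in T$ by \eqref{eq:extend}. Thus $\{x:h(x)<0\}$ contains $f_1\notin\pm C$ and $\alpha+\beta\in\inte C$, but it misses $\pm\partial C$. This contradicts Lemma~\ref{lem:conn}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound and the case $N\le1$ are clear. For fixed $M$, the matrices $V\in\R^{n\times M}$ with $VV^T=X$ form a compact set, and each constraint on the columns of $V$ is closed. We may therefore assume that $\BC$ is finite.

\medskip\noindent
\emph{Step 1: reduction to disjoint hollows.}
Let $L$ be the range of $X$, and put
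\begin{gather*}
S_0=\{x\in L:xx^T\in\G\},\\
U_B=\{x\in L:B[x]<0\},\qquad Z_B=\{x\in L:B[x]=0\}.
\end{gather*}
Discard every $B$ with $U_B\cap S_0=\emptyset$, since it holds in every decomposition of $X$ in $\G$.

For a remaining $B$, take $x\in U_B\cap S_0$. For some $\lambda\ge0$, the matrix $Y=X+\lambda xx^T$ lies in $\G\cap\J_0(B)$, and its range is $L$. Let $z\in Z_B$. For small $\varepsilon>0$, both $\varepsilon zz^T$ and $Y-\varepsilon zz^T$ lie in $\J_0(B)\subseteq\K$. Their sum lies in the face $\F$, so $zz^T\in\F\cap\J_0(B)$. Conditions (C2) and (C3) now give
\begin{equation}\label{eq:zero}
Z_B\subseteq S_0,\qquad Z_B\cap U_{B'}=\emptyset\quad(B'\in\BC).
\end{equation}
By \eqref{eq:zero} and Lemma~\ref{lem:conn}, any two remaining sets $U_B$ are equal or disjoint. Keep one matrix for each distinct set. Denote these matrices by $B_1,\ldots,B_m$ and their sets by $U_k$ and $Z_k$.

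For part (i), let $S=S_0$. For part (ii), replace $C$ by $C\cap L$ and let $S=\pm C\supseteq S_0$. Call a vector \emph{bad} if it lies in $\bigcup_kU_k$, and \emph{good} if it lies in $S$ and is not bad. By \eqref{eq:zero}, every vector in $Z_k$ is good. It suffices to decompose $X$ using good vectors. In part (ii), the terms then lie in $\G'$, and hence in its face $\G$.

\medskip\noindent
\emph{Step 2: all bad vectors lie in one hollow.}
Call $(x_1,\ldots,x_N)$ \emph{admissible} if $X=\sum_jx_jx_j^T$ and each $x_j$ is good or bad. Admissible tuples exist because $N=\ell(X,\G)$. Let $t$ be the least number of bad members in such a tuple, and call the tuples attaining it \emph{minimal}. If $t=0$, we are done, so assume $t\ge1$.

Two members $x,y$ can be replaced by
\begin{equation}\label{eq:rot}
x(\theta)=x\cos\theta+y\sin\theta,\qquad y(\theta)=-x\sin\theta+y\cos\theta
\end{equation}
without changing $X$. If $x\in U_k$ and $y\in U_l$ are two bad members of a minimal tuple, then
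\begin{equation}\label{eq:circle}
x(\theta)\in U_k\quad\text{for all }\theta.
\end{equation}
Otherwise, take the least $\theta>0$ with $x(\theta)\in Z_k$ or $y(\theta)\in Z_l$. It gives an admissible tuple with fewer bad members. Setting $\theta=\pi/2$ in \eqref{eq:circle} shows that all bad members of a minimal tuple lie in the same $U_k$. We renumber so that $k=1$ for some minimal tuple.

\medskip\noindent
\emph{Step 3: proof of (i).}
List the bad members of this tuple first, and let $s_j=\sum_{i\le j}B_1[x_i]$. Then $s_t<0\le s_N$. Let $p>t$ be the first index with $s_p\ge0$. For some $\lambda\in(0,1]$,
\[
Y=\sum_{j<p}x_jx_j^T+\lambda x_px_p^T\in\J_0(B_1).
\]
Lemma~\ref{lem:SZ} decomposes $Y$ using at most $p$ vectors from $Z_1$. Adding the good vectors $\sqrt{1-\lambda}\,x_p$ and $x_{p+1},\ldots,x_N$ gives a decomposition of $X$ with at most $N+1$ good vectors. This proves (i).

\medskip
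In the rest of the proof, (CV) holds and $N\ge3$. We derive a contradiction from $t\ge1$.

\medskip\noindent
\emph{Step 4: only one vector is bad.}
With interiors taken in $L$, one of the following cases occurs.
\begin{description}
\item{(A)} Every vector of $L$ is good or bad.
\item{(B)} $C\ne L$, and $U_k\subseteq\inte C\cup(-\inte C)$ for all $k$.
\end{description}
Indeed, each $B_k$ has constant sign on $L\setminus S$ by \eqref{eq:zero} and Lemma~\ref{lem:conn}. If (A) fails, then $S\neq L$ and all these signs are positive, so $U_k\subseteq S$. Suppose that $a\in U_k\cap\partial C$. Then $a$ is a limit of points of $U_k\setminus C\subseteq-C$, so $a\in C\cap(-C)$. Hence the cone $S=S-a$ contains the neighborhood $U_k-a$ of $0$, which contradicts $S\ne L$. As $U_k=-U_k$, case (B) follows.

Among the minimal tuples whose bad members lie in $U_1$, choose one with the most members in $Z_1$. Let $x$ be a bad member. Since $\ip{B_1}{X}\ge0$, some member $y$ has $B_1[y]>0$, and this $y$ is good. Choose $\theta\in(0,\pi/2)$ with $x(\theta)\in Z_1$. Then
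\begin{equation}\label{eq:pair}
B_1[y(\theta)]=B_1[x]+B_1[y]>0.
\end{equation}
For otherwise $y(\theta)\in U_1\cup Z_1$, and the rotated tuple would contradict the choice of $t$ or of our tuple.

Suppose that there is a second bad member $x'\in U_1$. In case (A), the rotated tuple is admissible and $x(\theta)$ is good. So $y(\theta)$ is bad and the rotated tuple is minimal. But $y(\theta)\notin U_1$ by \eqref{eq:pair}, which contradicts Step~2. In case (B), \eqref{eq:circle} applied to $x$ and $x'$ gives a path in $U_1$ from $x$ to $-x$. This is impossible, since $\inte C$ and $-\inte C$ are disjoint open sets. Hence $t=1$.

\medskip\noindent
\emph{Step 5: removing the last bad vector.}
As $N\ge3$, the tuple has a third member $z$, which is good. Let $V=(x,y,z)\in\R^{n\times3}$. We have $\tr(V^TB_kV)\ge0$ for all $k$. For $k=1$ this follows from \eqref{eq:pair}, and for $k\ne1$ all three summands are nonnegative. Therefore none of the pairwise disjoint open sets
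\[
W_k=\{r\in\R^3:Vr\in U_k\}\qquad(1\le k\le m)
\]
contains an orthonormal basis. We will find an orthogonal matrix $R$ such that all columns of $VR$ are good. Replacing $x,y,z$ by these columns then contradicts $t=1$.

In case (A), Lemma~\ref{lem:top}(ii) provides $R$.

In case (B), change signs so that $x,y,z\in C$. The closed convex cone $C'=\{r:Vr\in C\}$ then contains $e_1,e_2,e_3$. The open set $W_0=\R^3\setminus\pm C'$ is disjoint from $W_1,\ldots,W_m$. If $W_0$ contains no orthonormal basis, apply Lemma~\ref{lem:top}(ii) to $W_0,W_1,\ldots,W_m$.

Otherwise, Lemma~\ref{lem:cone} gives an orthogonal matrix $R$ with columns in $\partial C'$. No column $r$ lies in $\inte C'$. None lies in $-\inte C'$ either, since then $0=r+(-r)\in\inte C'$ and $C'=\R^3$. By (B), we have $W_k\subseteq\inte C'\cup(-\inte C')$ for $k\ge1$. Hence all columns of $VR$ are good.
\end{proof}

\section{Applications to SDP relaxations}

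\subsection{Length and rank}

Taking $\G=\F=\K=\Sym^n_+$ in Theorem~\ref{main} gives the following extension of Lemma~\ref{lem:SZ}.

\begin{corollary}\label{cor:rank}
Assume \eqref{eq:NIQC}, and let $X\in\J_+(\BC)$ have rank $r$. Then $\ell(X,\J_+(\BC))=r$ if $r\ne2$, and $\ell(X,\J_+(\BC))\le3$ if $r=2$. Consequently, for every $N\ne2$,
\[
\Big\{\sum_{j=1}^Nx_jx_j^T:B[x_j]\ge0\ (B\in\BC,\ 1\le j\le N)\Big\}
=\{X\in\J_+(\BC):\rank X\le N\}.
\]
\end{corollary}

The next two examples show that neither assumption of Theorem~\ref{main}(ii) can be dropped.

\begin{example}\label{ex:two}
For $k=0,1,2$, let $v_k=(\cos(k\pi/3),\sin(k\pi/3))$ and $B_k=\frac45I-v_kv_k^T\in\Sym^2$. For $k\ne l$, the largest eigenvalue of $v_kv_k^T+v_lv_l^T$ is $3/2$. Hence $B_k+B_l$ is positive definite, and $\BC=\{B_0,B_1,B_2\}$ satisfies \eqref{eq:NIQC}. Also $\ip{B_k}{I}=3/5>0$. Every feasible direction lies within $4^\circ$ of $30^\circ$, $90^\circ$ or $150^\circ$ modulo $180^\circ$, so no two are orthogonal. Thus $\rank I=2$, while $\ell(I,\J_+(\BC))=3$.
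\end{example}

\begin{example}\label{ex:star}
Let $n=d+1\ge2$, $\F=\K=\Sym^n_+$ and
\[
\G=\{X\in\Sym^n_+:|X_{in}|\le X_{nn}\ (1\le i\le d)\}.
\]
This is an ROG cone of the type used in \cite[Section 4.1]{KKA}; see \cite[Theorem 1]{AKW}. Add the single constraint $B=\diag(1,\ldots,1,-1)$. Condition (C3) is trivial, and (C2) follows from Lemma~\ref{lem:SZ}. The matrix $X=\diag(2d,\ldots,2d,1)$ lies in $\G\cap\J_+(B)$, and $\ell(X,\G)=n$.

Let the columns of a square matrix $V$ form a decomposition of $X$ in $\G$. Then $V^TX^{-1}V=I$. Two columns with nonzero last coordinates would have the form $\lambda(u,1)$ and $\lambda'(u',1)$ with $u,u'\in[-1,1]^d$. Their inner product with respect to $X^{-1}$ would be $\lambda\lambda'(1+u^Tu'/(2d))\ne0$. So there is exactly one such column. The last column of $X$ forces it to be $\pm e_n$, which violates $B$. Hence $\ell(X,\G\cap\J_+(B))=n+1$.
\end{example}

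\subsection{Exact SDP relaxations of QCQPs in several vectors}

Let $\D\subseteq\Sym^n_+$ be a closed convex set and $Q\in\Sym^n$. Consider
\begin{equation}\label{eq:QCQP}
\inf\Big\{\sum_{j=1}^NQ[x_j]:\sum_{j=1}^Nx_jx_j^T\in\D,\ B[x_j]\ge0\ (B\in\BC,\ 1\le j\le N)\Big\}
\end{equation}
and its convex relaxation
\begin{equation}\label{eq:SDP}
\inf\{\ip{Q}{X}:X\in\D\cap\J_+(\BC)\}.
\end{equation}
We call \eqref{eq:SDP} \emph{exact} if it has an optimal solution $\sum_jx_jx_j^T$ with $(x_1,\ldots,x_N)$ feasible for \eqref{eq:QCQP}. As constraints on $\R^{nN}$, the inequalities in \eqref{eq:QCQP} generally intersect, since $x_1$ can lie on the boundary of a hollow while $x_2$ lies inside it. Thus \cite[Theorem 3.1]{KKA} does not apply to them.

\begin{theorem}\label{thm:exact}
Let $N\ne2$, and let $\BC$ be a finite set satisfying \eqref{eq:NIQC}. Assume that for each $X\in\D$ with $\rank X>N$, there is a $2$-dimensional subspace $\mathbb{L}\subseteq\Sym^n$ such that $X+\Delta\in\D$ for all sufficiently small $\Delta\in\mathbb{L}$. If \eqref{eq:SDP} has an optimal solution, then it is exact.
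\end{theorem}
\begin{proof}
The optimal set is closed and convex and contains no line. It therefore has an extreme point $X$, which is also extreme in $\D\cap\J_+(\BC)$. Suppose that $\rank X>N$. If $\ip{B}{X}=0$ for some $B\in\BC$, choose a small nonzero $\Delta\in\mathbb{L}$ with $\ip{B}{\Delta}=0$. Then $X\pm\Delta\in\D\cap\J_0(B)\subseteq\D\cap\J_+(\BC)$. If no $B$ is active at $X$, then $X\pm\Delta$ is feasible for every small $\Delta\in\mathbb{L}$. Both cases contradict extremality. Hence $\rank X\le N$, and Corollary~\ref{cor:rank} applies.
\end{proof}

The dimension count in this proof and the next is that of Barvinok and Pataki \cite{Bar,Pat}. What is new is that each vector satisfies each inequality.

\begin{corollary}\label{cor:exact}
Let $N\ne2$, and let $\BC$ be a finite set satisfying \eqref{eq:NIQC}. In both cases below, \eqref{eq:SDP} is exact whenever it has an optimal solution.
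\begin{description}
\item{(i)} $\D=\{X:O\preceq X\preceq I,\ \tr X=N\}$. Here \eqref{eq:QCQP} minimizes $\sum_jQ[x_j]$ over orthonormal vectors $x_1,\ldots,x_N$ satisfying all constraints in $\BC$.
\item{(ii)} $\D=\{X\in\Sym^n_+:\ip{H_i}{X}=b_i\ (1\le i\le p)\}$ with $p\le(N+1)(N+2)/2-2$.
\end{description}
\end{corollary}
\begin{proof}
(i) A matrix in $\D$ of rank at most $N$ is an orthogonal projection of rank $N$, which gives the description of \eqref{eq:QCQP}. A matrix in $\D$ of larger rank has at least two eigenvalues in $(0,1)$. Let $\mathbb{L}$ consist of the traceless symmetric matrices with range in the span of two corresponding eigenvectors.

(ii) If $\rank X>N$, the symmetric matrices with range in that of $X$ form a space of dimension at least $p+2$. Choose $\mathbb{L}$ in this space, orthogonal to $H_1,\ldots,H_p$.
\end{proof}

Case (i) fails for $N=2$. Pad the matrices of Example~\ref{ex:two} with a zero row and column, and let $Q=-\diag(1,1,0)$. The relaxation has value $-2$. The QCQP has a nonempty compact feasible set, but no feasible orthonormal pair lies in the plane spanned by $e_1,e_2$. Its value is therefore larger.

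The bound on $p$ in case (ii) is best possible. Let $n=N+1$, $Q=\diag(1,-1,0,\ldots,0)$ and $\BC=\{Q\}$, and use $(N+1)(N+2)/2-1$ equations to define the line $I+\R Q$. The relaxation then has the unique optimal solution $I$, of rank $N+1$. With $\BC=\emptyset$, the Barvinok--Pataki bound permits exactly this one additional equation. So a whole NIQC family, imposed on every vector, costs one coupling equation.

Exactness for separable QCQPs with different data in different blocks is studied in \cite{KKA2}, where it is noted that the NIQC class does not fit that framework directly. Corollary~\ref{cor:exact}(ii) handles this class when the blocks have the same data.

\subsection{Hermitian matrices}

In this subsection, $B[x]=x^*Bx$ for $x\in\mathbb{C}^n$. Huang and Zhang \cite{HZ} showed that a positive semidefinite Hermitian matrix of rank $r$ has an $r$-term decomposition on which each of two given Hermitian forms is constant. One of these forms can be replaced by an NIQC family.

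\begin{theorem}\label{thm:complex}
Let $\BC$ be a set of $n\times n$ Hermitian matrices such that $B[x]=0$ implies $B'[x]\ge0$ for all $B,B'\in\BC$ and $x\in\mathbb{C}^n$. Let $H$ and $X\succeq O$ be Hermitian, with $\tr(BX)\ge0$ for all $B\in\BC$. For every $N\ge\max\{\rank X,3\}$, there is a decomposition $X=\sum_{j=1}^Nx_jx_j^*$ with
\[
H[x_j]=\tr(HX)/N,\qquad B[x_j]\ge0\qquad(B\in\BC,\ 1\le j\le N).
\]
\end{theorem}
\begin{proof}
By compactness, we may assume that $\BC$ is finite. The sets $\{x\in\mathbb{C}^n:B[x]<0\}$ are connected, so any two are equal or disjoint. Define $B_k$, $U_k$ and $Z_k$ as before, with $L=S=\mathbb{C}^n$.

Put $\eta=\tr(HX)/N$. Call an $N$-term decomposition admissible if $H[x_j]=\eta$ for all $j$. One exists: start from any $N$-term decomposition and, while two members satisfy $H[x]<\eta<H[y]$, use \eqref{eq:rot} to make one of the two values equal to $\eta$.

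Before rotating two members $x,y$ of an admissible tuple, multiply $y$ by a unit scalar so that $\operatorname{Re}(x^*Hy)=0$. Then \eqref{eq:rot} preserves admissibility. Steps 2 and 4 of Section~3.2 therefore apply, in case (A). Either we are done, or we obtain three members $V=(x,y,z)$ that include the only bad member and satisfy $\tr(V^*B_kV)\ge0$ for all $k$. The disjoint open sets $W_k=\{r\in\mathbb{C}^3:Vr\in U_k\}$ contain no orthonormal basis.

For a traceless Hermitian $3\times3$ matrix $A$, let
\[
M(A)=\{R\in U(3):R^*AR\text{ has zero diagonal}\}.
\]
We claim that every $M(A)$ contains a matrix with no column in $\bigcup_kW_k$. Taking $A=V^*HV-\eta I$ and replacing $V$ by $VR$ then finishes the proof.

The set of $A$ for which the claim holds is closed, because $U(3)$ is compact and the $W_k$ are open. It is also invariant under $A\mapsto-A$. So we may assume $\det A>0$. The traceless Hermitian matrices with positive determinant have eigenvalues $\lambda+\mu,-\lambda,-\mu$ with $\lambda,\mu>0$. They form a connected open set among the traceless ones. Choose a smooth path $A_s$ in this set from $A_0=ee^T-I$ to $A_1=A$, where $e=(1,1,1)$.

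Let $R\in M(A_s)$ and $A'=R^*A_sR$. Since $\det A'=2\operatorname{Re}(A'_{12}A'_{23}A'_{31})\ne0$, all off-diagonal entries of $A'$ are nonzero. For $i\neq j$, let $K$ be the skew-Hermitian matrix whose only nonzero entries are $K_{ij}=-A'_{ij}$ and $K_{ji}=\overline{A'_{ij}}$. The derivative of the diagonal of $R^*A_sR$ in the direction $RK$ is $2|A'_{ij}|^2(e_i-e_j)$. These vectors span $e^\perp\subseteq\R^3$.

It follows that $\{(s,R):s\in[0,1],\ R\in M(A_s)\}$ is a compact manifold with boundary on which $s$ is a submersion. Lift $d/ds$ to a vector field on it, and average the lift over the $\mathbb{Z}_3$-action $R\mapsto RP$. Its flow gives a diffeomorphism $M(A_0)\to M(A)$ commuting with this action.

Finally, $M(A_0)$ contains the group $\{R\in SU(3):Re=e\}\cong SU(2)\cong S^3$, and this group contains $P$. Restricting the diffeomorphism to it gives a map $\rho:S^3\to M(A)$ as in Lemma~\ref{lem:top}(i). The claim follows.
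\end{proof}

With $H=I$, all vectors in the decomposition have the same norm. The theorem fails for $N=2$. In Example~\ref{ex:two}, take $X=I$ and $H[x]=\operatorname{Im}(\overline{x}_1x_2)$. Then $H[x]=0$ forces $x$ to be a complex multiple of a real vector.

\section{Applications to CPP and DNN relaxations}

\subsection{The cp-rank}

Let $\mathbb{CP}^n$ be the convex hull of $\{xx^T:x\in\R^n_+\}$, and let $\mathbb{DN}^n$ be the cone of entrywise nonnegative matrices in $\Sym^n_+$. Every face of either cone satisfies (CV) with $C=\R^n_+$, and the length of a completely positive matrix in such a face is its cp-rank. Theorem~\ref{main} thus gives the following result.

\begin{corollary}
Let $\K\in\{\mathbb{CP}^n,\mathbb{DN}^n\}$, let $\G=\F$ be a face of $\K$, and assume (C2) and (C3). If $X\in\G\cap\J_+(\BC)$ is completely positive with cp-rank $N\ne2$, then $X=\sum_{j=1}^Nx_jx_j^T$ with $x_j\ge0$, $x_jx_j^T\in\G$ and $B[x_j]\ge0$ for all $j$ and all $B\in\BC$. If $N=2$, three terms suffice.
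\end{corollary}

\subsection{The quadratic moment problem on a region with hollows}

Replacing $\R^n_+$ by the cone over a compact convex set turns the length into a number of atoms.

\begin{corollary}\label{cor:moment}
Let $\Omega\subseteq\R^d$ be compact and convex. Let $E_k=\{u:q_k(u)<0\}$ be pairwise disjoint nonempty open ellipsoids in $\Omega$, where the $q_k$ are strictly convex quadratic functions. Let $N\ge3$, and let $\mu$ be a probability measure on at most $N$ points of $\Omega$ with $\int q_k\,d\mu\ge0$ for all $k$. Then some probability measure on at most $N$ points of $\Omega\setminus\bigcup_kE_k$ has the same moments as $\mu$ up to degree two.
\end{corollary}
\begin{proof}
Let $C$ be the cone generated by $\Omega\times\{1\}$. Let $\G=\F=\K$ be the convex hull of $\{xx^T:x\in C\}$. This cone is closed and satisfies (CV). Let $B_k$ be the homogenization of $q_k$. Its zeros are the multiples of $(u,1)$ with $u\in\partial E_k$, so Lemma~\ref{lem:SZ} gives (C2) and (C3).

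The moment matrix $X=\int(u,1)(u,1)^Td\mu$ has length at most $N$ in $\G$. Since $N\ge3$, Theorem~\ref{main} gives the same bound in $\G\cap\J_+(\BC)$. Each nonzero term of such a decomposition is a positive multiple of $(u,1)(u,1)^T$ with $u\in\Omega\setminus\bigcup_kE_k$.
\end{proof}

Fialkow and Nie \cite{FN} treated the quadratic moment problem on $\R^d$ and on sets defined by one quadratic constraint. By their Theorem 4.5, the moments up to degree two of any probability measure on $\R^d$, if finite, are reproduced by at most $d+1$ atoms. Let $d\ge2$, and suppose that the measure is supported outside finitely many disjoint open ellipsoids. Corollary~\ref{cor:moment}, with $\Omega$ a large ball, shows that these $d+1$ atoms can also be placed outside the ellipsoids.

\begin{example}
The hollows cannot be replaced by general convex sets. The restrictions of quadratic functions to the unit sphere of $\R^d$ form a space of dimension $M=d(d+3)/2$. So there are unit vectors $u_1,\ldots,u_M$ for which the matrices $(u_j,1)(u_j,1)^T$ are linearly independent. Remove the single convex hollow $\{u:u_j^Tu<1\ (1\le j\le M)\}$. Every remaining point has $\|u\|\ge1$, with equality only at the $u_j$. Hence the uniform measure on the $u_j$ is the only measure outside the hollow with its moments up to degree two. It needs $M$ atoms instead of $d+1$.
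\end{example}

\section{Conclusions}

The conditions (C2) and (C3), which Kojima, Kim and Arima used to preserve exactness, also control the number of terms in a rank-$1$ decomposition. Any family of constraints satisfying them costs at most one extra term. Under the convexity condition (CV), only matrices of length two can need that term. Examples~\ref{ex:two} and~\ref{ex:star} show that these statements are sharp. Having no extra term is what yields the exact relaxations of Section~4.2. The proof uses plane rotations and one orthogonal transformation of three vectors, whose existence is shown topologically. We do not know an explicit construction of that transformation.

\begin{thebibliography}{99}
\bibitem{AHZ} W. Ai, Y. Huang and S. Zhang. New results on Hermitian matrix rank-one decomposition. \emph{Math. Program.}, 128:253--283, 2011.
\bibitem{ALY} W. Ai, W. Liang and J. Yuan. On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. arXiv:2304.04174.
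\bibitem{AKW} C. J. Argue, F. K{\i}l{\i}n\c{c}-Karzan and A. L. Wang. Necessary and sufficient conditions for rank-one-generated cones. \emph{Math. Oper. Res.}, 48:100--126, 2023.
\bibitem{AKK} N. Arima, S. Kim and M. Kojima. Exact SDP relaxations for a class of quadratic programs with finite and infinite quadratic constraints. arXiv:2409.07213.
\bibitem{Bar} A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13:189--202, 1995.
\bibitem{Dold} A. Dold. Simple proofs of some Borsuk--Ulam results. \emph{Contemp. Math.}, 19:65--69, 1983.
\bibitem{FN} L. Fialkow and J. Nie. Positivity of Riesz functionals and solutions of quadratic and quartic moment problems. \emph{J. Funct. Anal.}, 258:328--356, 2010.
\bibitem{Hil} R. Hildebrand. Spectrahedral cones generated by rank 1 matrices. \emph{J. Global Optim.}, 64:349--397, 2016.
\bibitem{HZ} Y. Huang and S. Zhang. Complex matrix decomposition and quadratic programming. \emph{Math. Oper. Res.}, 32:758--768, 2007.
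\bibitem{JY} A. Joyce and B. Yang. Convex hull results on quadratic programs with non-intersecting constraints. \emph{Math. Program.}, 205:539--558, 2024.
\bibitem{Kak} S. Kakutani. A proof that there exists a circumscribing cube around any bounded closed convex set in $R^3$. \emph{Ann. of Math.}, 43:739--741, 1942.
\bibitem{KKA} M. Kojima, S. Kim and N. Arima. Extending exact convex relaxations of quadratically constrained quadratic programs. arXiv:2504.03204, revised version.
\bibitem{KKA2} M. Kojima, S. Kim and N. Arima. Separable QCQPs and their exact SDP relaxations. arXiv:2604.02968.
\bibitem{Mat} J. Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{Pat} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.
\bibitem{SZ} J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.}, 28:246--267, 2003.
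\bibitem{YAB} B. Yang, K. Anstreicher and S. Burer. Quadratic programs with hollows. \emph{Math. Program.}, 170:541--553, 2018.
\bibitem{YZ} Y. Ye and S. Zhang. New results on quadratic minimization. \emph{SIAM J. Optim.}, 14:245--267, 2003.
\end{thebibliography}

\end{document}
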